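\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pd}{\mathcal{P}}
\newcommand{\reg}{q_{\mathrm{reg}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cpto}{c^{\bm{\alpha}}_{\mathrm{PtO}}}
\newcommand{\cown}{c^{\bm{\alpha}}_{\mathrm{own}}}
\newcommand{\OT}[1]{d_{OT}(\Pd_T^f,\Pd_S^*;#1)}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{What Does It Take to Bound Regret\\ across Predict-then-Optimize Tasks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

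\begin{document}
\maketitle

\begin{abstract}
Adaptation bounds relate the distance between two datasets to the performance of a model moved from one to the other. For Predict-then-Optimize (PtO) tasks, \citet{otd3} bound the decision regret on a target domain by four terms: their decision-aware transport distance OTD$^3$, and three terms involving an auxiliary predictor. We give a proof, consisting of three inequalities and one integration, that the transport term alone is enough. The published statement needs one correction. Its ground cost scores two decisions under a shared label, whereas its proof supports scoring each decision under its own label, and we show that the statement as printed is false. Our argument covers both costs. For the own-label cost it gives the published bound with the published weights and constants. For the shared-label cost it gives the bound with the label weight doubled, and no smaller factor works. In both cases the three auxiliary terms disappear, together with the hypotheses that controlled them.
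\end{abstract}

\section{Introduction}

A distance between datasets is most useful when it says how a model will behave after a change of domain. In supervised learning, guarantees of this kind usually pass through an auxiliary predictor that does well on both domains. The errors of that predictor then appear in the bound beside the distance \citep{bendavid,mansour,jdot}.

In the Predict-then-Optimize (PtO) setting, a prediction is handed to an optimization problem and is judged by the regret of the resulting decision \citep{spo}. \citet{otd3} introduced a distance for this setting, OTD$^3$, which transports features, labels and decisions together. Their main theorem (Theorem~5.5 there) bounds target regret in terms of it. The proof follows the supervised pattern. It inserts an auxiliary predictor, moves that predictor across an optimal coupling with the help of a Lipschitz proposition, and treats separately the event on which the predictor varies too quickly.

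In this work we show that these steps can all be omitted. A source decision is optimal for its label, so its quality is the optimal value at that label. The optimal value is Lipschitz in the label. Hence the regret at a target point is at most the rescaled cost of transporting that point to \emph{any} source point, and integrating gives the bound.

One qualification is necessary. The theorem cannot be proved exactly as printed, because it has a counterexample. It becomes true after changing either one label in the ground cost or one constant in the weights. The first change gives the statement that the original argument supports. We prove both corrected statements, each with fewer hypotheses and a stronger conclusion.

Our contributions are as follows:
\begin{itemize}
\item We give a short, self-contained proof of the corrected bound, with three of its four terms removed (Theorem~\ref{thm:main}, Corollary~\ref{cor:published}).
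\item We refute the printed statement and show that our constants are optimal (Section~\ref{sec:example}, Proposition~\ref{prop:sharp}).
\item We characterize the optimization problems for which the printed statement holds unchanged (Proposition~\ref{prop:range}).
\end{itemize}

\section{Related Work}

\paragraph{Adaptation Bounds via Optimal Transport}
The closest work is \citet{otd3}, from which we take the setting and notation. Their proof, the only earlier one we know, adapts the argument of \citet{jdot} for unsupervised domain adaptation. There the transport problem does not see the target labels, and the auxiliary predictor makes up for their absence. When true labels are transported on both sides, risks under a Lipschitz loss can be compared directly through a coupling, as in \citet{andeol}. The OTD$^3$ bound is of this second kind.

\paragraph{Stability of Optimization Problems}
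Both of our ingredients are classical. A maximum of $k$-Lipschitz functions is $k$-Lipschitz, an observation familiar from the stability theory of stochastic programs \citep{rachev}. Integrating a pointwise inequality against a coupling is the easy half of Kantorovich duality \citep{villani}. \citet[Theorem~4.3]{peyrousset} use this second step to compare optimal values under non-metric costs, including the regret-based costs of \citet{bertsimas}. For linear programs, \citet[Eq.~(9) and Theorem~1]{liu} use the Lipschitz continuity of regret in the true label to prove stability of a decision-focused divergence. In their linear setting, that is essentially the pointwise estimate behind case~(b) of our theorem. What we add is that these elementary facts suffice for the OTD$^3$ bound, along with its correction and its sharp constants. Our proofs invoke none of the cited results.

\section{Background}

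Throughout, spaces are standard Borel and maps are measurable. Expectations of nonnegative functions may be infinite.

\subsection{Optimal Transport}
A coupling of probability measures $\mu$ and $\nu$ is a joint law with first marginal $\mu$ and second marginal $\nu$. For a cost $c\ge0$, not necessarily symmetric, we write
\[
d_{OT}(\mu,\nu;c):=\inf_{\pi}\E_{\pi}[c],
\]
where $\pi$ ranges over these couplings.

\subsection{Predict-then-Optimize}
Features lie in a metric space $(\X,d_\X)$, labels in a subset $\Y$ of a normed space, and decisions in a set $\Omega$. As in the proof of \citet{otd3}, the distance between labels is the one given by the norm. An objective $g:\Omega\times\Y\to\R$ comes with an oracle $w^*(y)\in\arg\max_{z\in\Omega}g(z;y)$. Minimization problems are covered by negating $g$.

A prediction $a\in\Y$ has \emph{decision quality} $q(a,y):=g(w^*(a);y)$ under the label $y$. By the definition of the oracle,
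\begin{equation}\label{eq:opt}
q(a,y)\le q(y,y)\qquad\text{for all }a,y\in\Y.
\end{equation}
The \emph{regret} $\reg(a,y):=|q(y,y)-q(a,y)|$ therefore equals $q(y,y)-q(a,y)$.

Let $\Pd_S$ and $\Pd_T$ be source and target distributions on $\X\times\Y$, and let $f:\X\to\Y$ be a predictor. We write $\err_T(f):=\E_{(x,y)\sim\Pd_T}\,\reg(f(x),y)$ and define $\err_S(f)$ in the same way. Attaching decisions gives two distributions on $\X\times\Y\times\Omega$:
\[
\Pd_T^f:=\big(x,y,w^*(f(x))\big)_{(x,y)\sim\Pd_T},
\qquad
\Pd_S^*:=\big(x',y',w^*(y')\big)_{(x',y')\sim\Pd_S}.
\]

\subsection{The Published Adaptation Bound}\label{sec:published}
\citet{otd3} compare decisions through the \emph{decision quality disparity} $l_g(z,z';y,y'):=|g(z;y)-g(z';y')|$. For weights $\bm\alpha=(\alpha_X,\alpha_Y,\alpha_W)$, their ground cost between $(x,y,z)$ and $(x',y',z')$ is
\begin{equation}\label{eq:cpto}
\cpto:=\alpha_X\,d_\X(x,x')+\alpha_Y\|y-y'\|+\alpha_W\,l_g(z,z';y',y').
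\end{equation}
We call this the \emph{shared-label} cost, since both decisions are scored under $y'$. Their theorem has the following hypotheses.
\begin{itemize}
\item[(H1)] $|q(a,y)-q(a',y')|\le k_1\|a-a'\|+k_2\|y-y'\|$ for all $a,a',y,y'\in\Y$, where $k_1,k_2\ge0$.
\item[(H2)] $\bm\alpha=(\lambda k_1,\,k_2,\,1)/(\lambda k_1+k_2+1)$ for some $\lambda>0$.
\item[(H3)] $\X$ is bounded, and $\tilde f:\X\to\Y$ is a Lipschitz map with $\|\tilde f(x)-\tilde f(x')\|\le L$ for all $x,x'$. For an optimal coupling $\Pi^*$ of $\Pd_T^f$ and $\Pd_S^*$ and a function $\phi$ with values in $[0,1]$,
\[
\Pr\nolimits_{\Pi^*}\big[\|\tilde f(x)-\tilde f(x')\|>t\,d_\X(x,x')\big]\le\phi(t)\qquad\text{for all }t>0.
\]
\end{itemize}
The stated conclusion is that, for $c=\cpto$,
\begin{equation}\label{eq:published}
\err_T(f)\le
\underbrace{\err_S(\tilde f)+\err_T(\tilde f)+k_1L\phi(\lambda)}_{=:\,R\ \ge\ 0}
+\frac1{\alpha_W}\OT{c}.
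\end{equation}
It is asserted with probability at least $1-\delta$. Since no quantity in \eqref{eq:published} is random, we treat it as a deterministic inequality.

\section{Motivating Example}\label{sec:example}

To see why the choice of label in \eqref{eq:cpto} matters, consider a task with one instance in each domain. Fix $0<\eps<1/3$ and let $\X=\Y=\Omega=[-1,1]$.
\begin{itemize}
\item[] \emph{Predict:} The feature is $0$ in both domains. The source label is $-\eps$ and the target label is $1$.
\item[] \emph{Optimize:} Maximize the strongly concave objective $g(z;y)=zy-\frac{\eps}{2}z^2$ over $z\in\Omega$.
\end{itemize}
The unique maximizer $w^*(y)$ is the point of $[-1,1]$ nearest to $y/\eps$, so $w^*$ is $(1/\eps)$-Lipschitz. Since $|\partial_zg|\le1+\eps$ and $|\partial_yg|\le1$, hypothesis (H1) holds with $k_1=(1+\eps)/\eps$ and $k_2=1$.

Take the constant predictors $f\equiv-\eps$ and $\tilde f\equiv1$. Then (H3) holds with $\phi\equiv0$. We have $w^*(-\eps)=-1$, $w^*(1)=1$ and $g(1;y)-g(-1;y)=2y$, so
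\[
\err_T(f)=2,\qquad \err_S(\tilde f)=2\eps,\qquad \err_T(\tilde f)=0,\qquad R=2\eps.
\]
The distributions $\Pd_T^f$ and $\Pd_S^*$ are point masses at $(0,1,-1)$ and $(0,-\eps,-1)$. Their features and decisions agree, so only the label term of \eqref{eq:cpto} is nonzero. With the weights (H2), for every $\lambda>0$, inequality \eqref{eq:published} reads
\[
2\le 2\eps+(1+\eps).
\]
This is false for $\eps<1/3$. Swapping the two arguments of the cost does not change the numbers, and neither does replacing the distributions by empirical samples.

The change of label has two effects here. It raises the best attainable value by about $1$, and it lowers the value of the chosen decision by about $1$. The shared-label cost with weights (H2) pays for only one of these effects.

\section{Decision-aware Adaptation Bound}

\subsection{Ground Cost Formulation}
The second effect can be paid for by doubling the label weight, or by letting the decision term see both labels.

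\begin{definition}
The \emph{own-label} cost between $(x,y,z)$ and $(x',y',z')$ is
\[
\cown:=\alpha_X\,d_\X(x,x')+\alpha_Y\|y-y'\|+\alpha_W\,l_g(z,z';y,y').
\]
\end{definition}

This is the cost that the original argument supports. With $\tilde z=w^*(\tilde f(x'))$, the last inequality in Appendix~C of \citet{otd3} bounds
\[
\big|\,l_g(\tilde z,z;y',y)-l_g(\tilde z,z';y',y')\,\big|
\]
by $l_g(z,z';y',y')$. In our example these two quantities are $1-3\eps$ and $0$. The reverse triangle inequality gives the upper bound $l_g(z,z';y,y')$ instead, which leads to \eqref{eq:published} with $c=\cown$. The triangle inequality in their Appendix~A is also written for the own-label disparity. Their main text, however, explicitly describes the shared-label comparison, so we treat both costs.

\subsection{Bounding the Target Regret}
We need only the case $a=a'$ of (H1).

\begin{assumption}\label{ass:lip}
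For all $a,y,y'\in\Y$, we have $|q(a,y)-q(a,y')|\le k_2\|y-y'\|$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:lip}, let $\Pd_S$, $\Pd_T$ and $f$ be arbitrary, and let $\alpha_X\ge0$ and $\alpha_W>0$. Then
\begin{equation}\label{eq:main}
\err_T(f)\le\frac1{\alpha_W}\OT{c}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $c=\cown$ and $\alpha_Y\ge k_2\alpha_W$;
\item[(b)] $c=\cpto$ and $\alpha_Y\ge 2k_2\alpha_W$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Because $R\ge0$, the theorem gives the published bound under either correction.

\begin{corollary}\label{cor:published}
Assume (H1).
\begin{itemize}
\item[(i)] With the weights (H2), inequality \eqref{eq:published} holds for $c=\cown$, even with $R$ replaced by $0$.
\item[(ii)] With $2k_2$ in place of $k_2$ in (H2), inequality \eqref{eq:published} holds for $c=\cpto$, even with $R$ replaced by $0$.
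\item[(iii)] With the printed cost and the weights (H2) both unchanged, $\err_T(f)\le\frac{2}{\alpha_W}\OT{\cpto}$.
\end{itemize}
\end{corollary}

The next two results show how far the printed statement can be retained. Neither is used in proving the theorem or the corollary. The first says that the factor $2$ is forced.

\begin{proposition}\label{prop:sharp}
Let $0\le\theta<1$. Each case of Theorem~\ref{thm:main} becomes false if its threshold for $\alpha_Y$, or its transport term, is multiplied by $\theta$. So does Corollary~\ref{cor:published}(iii) if its transport term is multiplied by $\theta$. These failures persist when (H1) and (H3) are assumed and $R$ is added to the right-hand side.
\end{proposition}

The second establishes the unmodified statement for every optimization problem for which it is true.

\begin{proposition}\label{prop:range}
Fix a nonempty bounded $\X$, and fix $g,w^*,k_1,k_2$ satisfying (H1). Inequality \eqref{eq:published} with $c=\cpto$ holds for all choices of the remaining data satisfying (H2) and (H3) if and only if, for all $a,b,y,y'\in\Y$,
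\begin{equation}\label{eq:four}
\reg(a,y)\le\reg(b,y')+\reg(b,y)+k_2\|y-y'\|+\reg(a,y').
\end{equation}
\end{proposition}

For instance, \eqref{eq:four} holds whenever the regret itself is $k_2$-Lipschitz in the true label.

\section{Discussion}

The corrected OTD$^3$ bound rests on two facts: source decisions are optimal, and decision quality is Lipschitz in the true label. Dropping continuity in the prediction widens its scope. For a linear objective $g(z;y)=\langle z,y\rangle$ on a bounded feasible set, Assumption~\ref{ass:lip} holds with $k_2=\sup_{z\in\Omega}\|z\|_*$, where $\|\cdot\|_*$ is the dual norm. This covers Top-$K$ selection and shortest paths, where (H1) can fail. Already when selecting one of two items with $\Y=\R^2$, the quality $q(a,(1,0))$ jumps from $0$ to $1$ as $a$ crosses the line $a_1=a_2$.

The proof also shows the limits of the bound. It holds with $\alpha_X=0$, so it does not by itself justify including features in the distance. Its right-hand side depends on the true target labels, from which the left-hand side could be computed directly. These remarks do not bear on the experimental findings of \citet{otd3}, and a guarantee that explains the role of features in those experiments would be a natural next step.

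\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:published}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $((x,y,z),(x',y',z'))$ from any coupling $\pi$ of $\Pd_T^f$ and $\Pd_S^*$, so that $z=w^*(f(x))$ and $z'=w^*(y')$ almost surely. Then
\begin{align}
\reg(f(x),y)
&= q(y,y)-g(z;y)\notag\\
&\le k_2\|y-y'\|+q(y,y')-g(z;y)\label{eq:s1}\\
&\le k_2\|y-y'\|+g(z';y')-g(z;y)\label{eq:s2}\\
&\le 2k_2\|y-y'\|+g(z';y')-g(z;y').\label{eq:s3}
\end{align}
Line \eqref{eq:s1} is Assumption~\ref{ass:lip} with $a=y$. Line \eqref{eq:s2} is the optimality \eqref{eq:opt} of $z'$ under the label $y'$. Line \eqref{eq:s3} is Assumption~\ref{ass:lip} with $a=f(x)$.

In case (a), the expression in \eqref{eq:s2} is at most $\cown/\alpha_W$. In case (b), the expression in \eqref{eq:s3} is at most $\cpto/\alpha_W$. In either case $0\le\reg(f(x),y)\le c/\alpha_W$ almost surely. Since $(x,y)\sim\Pd_T$, taking expectations gives $\err_T(f)\le\E_\pi[c]/\alpha_W$. The infimum over $\pi$ is \eqref{eq:main}.
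\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:published}]
Parts (i) and (ii) are cases (a) and (b). For (iii), apply case (b) with weights $(\alpha_X,2\alpha_Y,\alpha_W)$, whose shared-label cost is at most $2\cpto$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Use the example of Section~\ref{sec:example}, where $k_2=1$, $\err_T(f)=2$ and $R=2\eps$. Put $\beta=\alpha_Y/\alpha_W$. Since $|g(-1;1)-g(-1;-\eps)|=1+\eps$, for any $\alpha_X$ we have
\[
\frac{\OT{\cown}}{\alpha_W}=(\beta+1)(1+\eps),
\qquad
\frac{\OT{\cpto}}{\alpha_W}=\beta(1+\eps).
\]
The lowered thresholds allow $\beta=\theta$ in case (a) and $\beta=2\theta$ in case (b). As $\eps\to0$, the right-hand sides, with $R$ included, then tend to $1+\theta$ and $2\theta$.

If instead the transport term is multiplied by $\theta$, take $\beta=1$ in case (a), $\beta=2$ in case (b), and $\beta=1$ in Corollary~\ref{cor:published}(iii). Each right-hand side tends to $2\theta$. All these limits are smaller than $\err_T(f)=2$.
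\end{proof}

\section{Proof of Proposition~\ref{prop:range}}

\begin{proof}
With the weights (H2), under any coupling of $\Pd_T^f$ and $\Pd_S^*$ we have almost surely
\begin{equation}\label{eq:expand}
\cpto/\alpha_W=\lambda k_1d_\X(x,x')+k_2\|y-y'\|+\reg(f(x),y').
\end{equation}

For necessity, fix $x_0\in\X$ and let $\Pd_T$ and $\Pd_S$ be point masses at $(x_0,y)$ and $(x_0,y')$. Take $f\equiv a$, $\tilde f\equiv b$ and $\phi\equiv0$. By \eqref{eq:expand}, inequality \eqref{eq:published} is then exactly \eqref{eq:four}.

For sufficiency, we split on the event $B=\{\|\tilde f(x)-\tilde f(x')\|>\lambda d_\X(x,x')\}$, as in \citet{jdot}. By (H1) and (H3),
\[
\reg(\tilde f(x),y')\le\reg(\tilde f(x'),y')+\lambda k_1d_\X(x,x')+k_1L\mathbf 1_B .
\]
Substitute this into \eqref{eq:four} with $a=f(x)$ and $b=\tilde f(x)$. Together with \eqref{eq:expand}, this gives
\[
\reg(f(x),y)\le\reg(\tilde f(x'),y')+\reg(\tilde f(x),y)+k_1L\mathbf 1_B+\cpto/\alpha_W .
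\]
Taking expectations under $\Pi^*$ and using $\Pi^*(B)\le\phi(\lambda)$ yields \eqref{eq:published}.
\end{proof}

\end{document}
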